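# aFedDR: Amortizing Local Computation over All Rounds of Federated Douglas-Rachford Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods for federated learning save communication by having each client solve a subproblem in every round. This suggests a tradeoff between communication and local computation. We show that there is none, up to logarithmic factors, when local computation is measured in operator evaluations. Our method, aFedDR, applies to monotone inclusions in $\mathbb R^n$, including constrained minimax problems. It reaches a residual of $O(1/m)$ in $O(m)$ rounds, with one vector sent each way per client and round. Over the *entire run*, a client with local condition number $\kappa$ evaluates its operator $\widetilde O(\min\{n,\kappa m\})$ times, whereas known techniques give $\widetilde O(m\min\{n,\kappa\})$. For an ill-conditioned client, all rounds together thus cost about as much as one subproblem. Each client decides on its own when to evaluate, and lower bounds match both counts. The method rests on a cutting-plane model of the client's Fitzpatrick function, which stays valid when the subproblem changes.

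## 1 Introduction

In federated learning (FL), clients work on their own data between rounds of communication. FedAvg (McMahan et al., 2017) spends this work on a fixed number of gradient steps. FedSplit (Pathak & Wainwright, 2020) and FedDR (Tran Dinh et al., 2021) spend it on a proximal subproblem and combine the results by operator splitting. With exact subproblem solutions, Douglas-Rachford splitting (DRS) has a rate that does not depend on the clients' Lipschitz constants.

The iFedDR method (Anonymous, n.d.) sets the accuracy of these subproblems automatically, by a relative error test on the server. It covers minimax problems and has a residual of $O(1/\sqrt m)$ after $m$ rounds. Its analysis does not bound the total local work. Its Remark 3.2 describes a tradeoff: a large proximal stepsize $\gamma$ saves rounds, but raises the condition number $\kappa\approx\gamma L$ of every subproblem.

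One subproblem in $\mathbb R^n$ costs $\widetilde O(\min\{n,\kappa\})$ evaluations, by either the extragradient method or a cutting-plane method. On the other hand, a cutting-plane method run on the server solves the whole problem with $\widetilde O(n)$ evaluations per client, but communicates after each one. Few rounds therefore seem to require a multiple of the necessary local work. This leads to the question:

*Must every communication round pay for its own subproblem?*

The answer is no. Our contributions are the following.

- We give a method that reaches a residual of $O(1/m)$ in $O(m)$ rounds, while client $i$ makes $\widetilde O(\min\{n,\kappa_i m\})$ evaluations in total (Theorem 3.1). This saves a factor of up to $m$. For a linear model on $r_i$ local samples, the count is $\widetilde O(r_i+m)$ in any dimension (Corollary 3.3).
- Evaluations are triggered by a test that involves only the client. There are no refinement rounds, and neither the heterogeneity nor the distance to a solution has to be known.
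- For two clients and zero-respecting methods, a class that contains ours, neither count can be improved by more than logarithmic factors when $n\ge m$. This holds even if the other resource is free (Proposition 6.1).

These are results on oracle and communication complexity. Like the center-of-gravity method, aFedDR uses exact means of explicit log-concave densities. Computing them needs no access to the data, and we do not count that arithmetic.

### 1.1 Comparison with existing methods for federated learning

Table 1 lists the cost of reaching a residual of $O(1/m)$. Halpern's iteration brings the number of rounds of DRS down to $O(m)$ (Lieder, 2021), also with sufficiently accurate inexact resolvents (Diakonikolas, 2020; Yang et al., 2026). The local cost is still paid in each round.

**Table 1:** Cost of a residual of $O(1/m)$. The first two rows use the better of the two local solvers above, and the first omits refinement rounds. The third takes $G=0$. Logarithmic factors are hidden in $\widetilde O$.

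| Method | Rounds | Evaluations per client |
|---|---|---|
| iFedDR | $O(m^2)$ | $\widetilde O(m^2\min\{n,\kappa\})$ |
| Inexact Halpern DRS | $O(m)$ | $\widetilde O(m\min\{n,\kappa\})$ |
| Cutting planes on the server (Nemirovski et al., 2010) | $\widetilde O(n)$ | $\widetilde O(n)$ |
| **aFedDR** (Theorem 3.1) | $O(m)$ | $\widetilde O(\min\{n,\kappa m\})$ |
| Lower bounds (Proposition 6.1) | $\Omega(\min\{n,m\})$ | $\Omega(\min\{n,\kappa m\})$ |

Sliding methods separate the costs of two oracles (Lan, 2016; Lan & Ouyang, 2021; Kovalev et al., 2022). Their bounds are dimension-free and correspond to the term $\kappa m$. Dai et al. (2026) give a client-side relative error test for minimization, with local complexity polynomial in the condition number. To our knowledge, no earlier method combines $O(m)$ rounds with $\widetilde O(n)$ evaluations when $m\ll n\ll\kappa m$, even for minimization. Appendix A credits the techniques that we use.

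## 2 Problem setup & preliminaries

We seek $x\in\mathbb R^n$ such that

$$0\in\tfrac1N\textstyle\sum_{i=1}^N F_i(x)+G(x).\tag{2.1}$$

Client $i$ can evaluate $F_i$. The server can evaluate $J_{\gamma G}=(\mathrm{id}+\gamma G)^{-1}$, for a fixed but arbitrary $\gamma>0$.

**Assumption I.** *Each $F_i:\mathbb R^n\to\mathbb R^n$ is monotone and $L_i$-Lipschitz, $G$ is maximally monotone, and (2.1) has a solution.*

This is the setting of iFedDR. It contains convex minimization, with $F_i=\nabla f_i$, and convex-concave minimax problems, with $F_i=(\nabla_uf_i,-\nabla_vf_i)$. Constraints and regularizers go into $G$. We set

$$A_i:=\gamma F_i,\qquad\kappa_i:=\max\{4,\gamma L_i\}.$$

Bold symbols have one block per client and carry the averaged norm $\|\boldsymbol x\|^2=\frac1N\sum_i\|x_i\|^2$. Let $A\boldsymbol x=(A_ix_i)_i$, and let $J_B\boldsymbol t$ be the vector whose blocks all equal $J_{\gamma G}(\frac1N\sum_it_i)$. The maps $J_A=(\mathrm{id}+A)^{-1}$ and $J_B$ are firmly nonexpansive, so $\mathcal R_A=2J_A-\mathrm{id}$ and $\mathcal R_B=2J_B-\mathrm{id}$ are nonexpansive (Bauschke & Combettes, 2017).

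For a *pair* $z=(x,u)$, write $s(z)=x+u$, $t(z)=x-u$ and $c(z)=\langle x,u\rangle$. Then

$$4c(z)=\|s(z)\|^2-\|t(z)\|^2,\qquad 2\|z\|^2=\|s(z)\|^2+\|t(z)\|^2.\tag{2.2}$$

For each $\boldsymbol s$ there is exactly one $\boldsymbol z\in\operatorname{gph}A$ with $s(\boldsymbol z)=\boldsymbol s$, which we call the *graph point* of $\boldsymbol s$. It satisfies $t(\boldsymbol z)=\mathcal R_A\boldsymbol s$. By (2.2), it is a nonexpansive function of $\boldsymbol s$.

## 3 The aFedDR algorithm

The method consists of logarithmically many phases. During a phase, client $i$ holds a pair $\bar z_i$ that estimates a solution and the value of $A_i$ there. The server step is that of federated DRS. The client routine, Algorithm II, is given in Section 4.

> **Algorithm I** $\ \mathrm{Phase}(\boldsymbol z^0,\boldsymbol a,\mu,R,\delta)$
>
> **Require** pairs $\boldsymbol z^0$, anchor $\boldsymbol a$, weight $\mu\in(0,1]$, number of rounds $R$, and $\delta>0$.
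>
> Client $i$ initializes Algorithm II with $(z_i^0,R,\delta)$, so that $\bar z_i=z_i^0$.
>
> **Repeat for** $k=1,\dots,R$
>
> I.1: Client $i$ sends $t_i=t(\bar z_i)$.
>
> I.2: The server returns $y=J_{\gamma G}(\frac1N\sum_it_i)$.
>
> I.3: Client $i$ sets $s_i=(1-\mu)(2y-t_i)+\mu a_i$ and $q_i^k=\frac12(s_i+t_i,\ s_i-t_i)$. It updates $\bar z_i$ by running round $k$ of Algorithm II with input $q_i^k$.
>
> **Return** $\frac1R\sum_{k=1}^R\boldsymbol q^k$.

**Schedule.** The inputs of aFedDR are $x^0\in\mathbb R^n$, an integer $m\ge2$ and a floor $\delta>0$. Put $z_i^0=(x^0,0)$, $\boldsymbol a^1=s(\boldsymbol z^0)$ and

$$J=\lceil\log_4m\rceil,\qquad\lambda_j=\frac{2^{j-1}}m,\qquad\mu_j=\frac{\lambda_j}{1+\lambda_j},\qquad\delta_j=4^{1-j}\delta.$$

For $j=1,\dots,J$, compute

$$\boldsymbol z^j=\mathrm{Phase}\big(\boldsymbol z^{j-1},\boldsymbol a^j,\mu_j,\lceil2048/\mu_j\rceil,\delta_j\big),\qquad\boldsymbol a^{j+1}=\tfrac12\big(\boldsymbol a^j+s(\boldsymbol z^j)\big).$$

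A phase with $\mu=1$ does not use $y$, so a client can run it alone. Client $i$ finishes with

$$z_i^j=\mathrm{Phase}\big(z_i^{j-1},s(z_i^J),1,2048,\delta_j\big),\qquad j=J+1,\dots,J+\lceil\log_4\kappa_i\rceil,$$

and outputs the first component $x_i$ of its last pair. We have not optimized the constants.

**Progress measure.** We use the natural residual of iFedDR, up to normalization by $N$:

$$\mathcal G_\gamma(\boldsymbol x):=\tfrac1\gamma\big(\boldsymbol x-J_B(\boldsymbol x-A\boldsymbol x)\big).$$

It vanishes exactly when all $x_i$ equal one solution of (2.1). The initial distance $D$ is given by

$$D^2:=\min_{x^\star\text{ solves (2.1)}}\ \|x^0-x^\star\|^2+\tfrac{\gamma^2}N\textstyle\sum_i\|F_i(x^\star)\|^2.$$

**Theorem 3.1.** *Under Assumption I, aFedDR uses $O(m)$ communication rounds, and the following hold.*

*(i) The output satisfies*
$$\gamma\|\mathcal G_\gamma(\boldsymbol x)\|\le\frac{18(D+\delta)}m.$$

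*(ii) The total number of evaluations of $F_i$ is*
$$O\Big(\min\{n,\kappa_im\}\,\log^2(\kappa_im)\,\log\big(2N(1+D/\delta)\big)\Big).$$

*All hidden constants are absolute.*

**Remark 3.2.** Theorem 3.1 follows from Theorems 5.1 and 5.2, as shown in Appendix D. *(i) Large stepsizes:* the bound $\widetilde O(n)$ depends only logarithmically on $\gamma$, $L_i$ and the number of rounds. *(ii) Required knowledge:* a client needs only its own $L_i$. The floor $\delta$ can be very small, since it enters the cost through a logarithm. *(iii) Heterogeneity:* no similarity between the $F_i$ is assumed, and the bound for one client does not involve the Lipschitz constants of the others. □

**Clients with little data.** The dimension can be replaced by the rank of the local data.

**Corollary 3.3.** *Suppose that $F_i(x)\in X_i+\operatorname{span}\{x\}$ for all $x$, where $X_i$ is a subspace of dimension at most $r_i$. Let $n_i$ be $r_i+1$ plus the total number of communication rounds. If client $i$ uses $n_i$ in place of $n$ in the parameters $T$ and $h$ of Section 4, then Theorem 3.1 remains valid, and this client makes $\widetilde O(r_i+m)$ evaluations.*

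An example is $\ell_2$-regularized logistic regression on $r_i$ samples.

## 4 DRS through the Fitzpatrick function

In this section and in Theorem 5.1 we consider one client and drop its index. Thus $A:\mathbb R^n\to\mathbb R^n$ is monotone and $\kappa$-Lipschitz, with $\kappa\ge4$.

A halfspace that contains the solution of one proximal subproblem need not contain the solution of the next. We therefore work with pairs. For a pair $p$, the function

$$\ell_p(z):=c(z)-c(z-p)$$

is affine, and its slope is $p$ with the two components swapped. Monotonicity says that

$$\ell_p(z)\le c(z)\qquad\text{for all }p,z\in\operatorname{gph}A.\tag{4.1}$$

The supremum of these $\ell_p$ is the function of Fitzpatrick (1988). It depends on $A$ alone, so it is the same in every round. The client maintains a *model* $\varphi$, which is the maximum of finitely many of them. New pieces come from an extragradient step, at the cost of two evaluations:

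$$p(x,u):=(x',Ax'),\qquad x'=x-\tfrac1{2\kappa}(Ax-u).$$

The client also keeps a weight $\theta\in[0,R/4]$ and a tolerance $\tau>0$. Let $q(\vartheta)=q^k$ for $\vartheta\in(\frac{k-1}4,\frac k4]$, and define

$$f:=\theta\varphi-\int_0^\theta\ell_{q(\vartheta)}\,d\vartheta,\qquad\Psi(z):=\tfrac12\|z-z^0\|^2+f(z),\qquad T:=\frac\tau{2n}.$$

Let $\pi$ be the probability density on $\mathbb R^{2n}$ proportional to $e^{-\Psi/T}$. The client's current pair is its mean, $\bar z:=\mathbb E_\pi z$. The error test compares

$$\mathrm{err}:=c(\bar z)-\mathbb E_\pi\varphi\qquad\text{with}\qquad\mathrm{tol}:=\frac{\kappa\tau}{1+\kappa\theta}.$$

All these quantities change with $(\varphi,\theta,\tau)$, and none requires an evaluation of $A$.

> **Algorithm II** Client routine
>
> **Initialize** with $(z^0,R,\delta)$: set $\Lambda=\log(\kappa R)$, $h=\min\{n,\kappa R\}$, $K=640h\Lambda$, and
> $$\varphi=\ell_{p(z^0)},\qquad\theta=0,\qquad\tau=\tau_0:=\delta^2/(10\Lambda).$$
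>
> **Round $k$**, with input $q^k$. Repeatedly perform the first step that applies.
>
> II.1 (*refine*): If $\mathrm{err}\ge\mathrm{tol}$, set $\varphi\leftarrow\max\{\varphi,\ell_{p(\bar z)}\}$ and $\tau\leftarrow(1+1/K)\tau$.
>
> II.2 (*advance*): If $\theta<k/4$, increase $\theta$ to the first value at which $\mathrm{err}=\mathrm{tol}$ or $\theta=k/4$.
>
> II.3: End the round.

Step II.2 is well defined because $\mathrm{err}$ and $\mathrm{tol}$ are continuous in $\theta$. A round may pass without any evaluation.

## 5 Convergence analysis

The analysis follows the soft minimum of $\Psi$,

$$V:=-T\log\Big((2\pi T)^{-n}\int e^{-\Psi(z)/T}dz\Big).\tag{5.1}$$

Once $\theta\ge1/\kappa$, a refinement removes a constant fraction of the integral, as a cut through a center of gravity does. It therefore raises $V$ by at least $T/4$. An advance can lower $V$, but the error test keeps this loss small. Hence the progress made by refinements carries over from one round to the next. The outcome is the following invariant.

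**Theorem 5.1** (Client invariant)**.** *Suppose that each input satisfies $t(q^k)=t(\bar z)$, where $\bar z$ is the pair at the start of round $k$. Then each of the $R$ rounds of Algorithm II ends after finitely many steps. Initially and after every step,*
$$\Lambda\tau\le2\min\Psi+\delta^2.$$

This inequality is used twice. As a lower bound on $\min\Psi$, it gives convergence. As an upper bound on $\tau$, it limits the number of refinements. The link between the clients is that the average of their $\min\Psi$ is bounded independently of $R$.

**Theorem 5.2** (One phase)**.** *Let $S=(1-\mu)\mathcal R_B+\mu\boldsymbol a$. Let $\boldsymbol z^\circ$ be the graph point of the unique fixed point of the contraction $S\mathcal R_A$, and let $E=\|\boldsymbol z^0-\boldsymbol z^\circ\|$. Then the output $\boldsymbol z^+$ of Algorithm I satisfies*
$$\|\boldsymbol z^+-\boldsymbol z^\circ\|^2\le\frac{8(E^2+\delta^2)}{\mu R},$$
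*and client $i$ makes at most $2+2(K_i+1)\log\big(10N(1+E^2/\delta^2)\big)$ evaluations.*

Both theorems are proved in Appendix C.

## 6 Lower bounds

Let $G=0$ and $x^0=0$. Following Carmon et al. (2020), call a method *zero-respecting* if each party's queries, messages and output use only coordinates that are nonzero in some operator value or message it has already obtained. This class contains aFedDR (Appendix D).

**Proposition 6.1.** *Let $N=2$ and $\kappa\ge4$. In each case below there is an affine instance, with $\kappa$-Lipschitz monotone $A_1,A_2$ and $D>0$, on which the bound holds for every zero-respecting method.*

*(i) With $r\le n-2$ rounds and any number of evaluations, $\gamma\|\mathcal G_\gamma(\boldsymbol x)\|\ge\frac D{8(r+2)}$.*

*(ii) With $w\le n-1$ evaluations of $F_1$ and any number of rounds, $\gamma\|\mathcal G_\gamma(\boldsymbol x)\|\ge\frac{\kappa D}{4(w+1)}$.*

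The proof is in Appendix E. A guarantee $\gamma\|\mathcal G_\gamma\|=O(D/m)$ thus requires $\Omega(\min\{n,m\})$ rounds and $\Omega(\min\{n,\kappa m\})$ evaluations.

For $n\ge m$, aFedDR attains the first bound up to a constant and the second up to logarithms. For $n<m$, the server can simulate aFedDR and request each evaluation separately. For fixed $N$, this takes $\widetilde O(n)$ rounds and evaluations. So the two optima are compatible in every dimension.

## 7 Conclusion

In the setting of iFedDR, the optimal number of rounds and a nearly optimal number of operator evaluations can be attained together, with each client scheduling its own evaluations. Three questions remain open: whether the log-concave means can be replaced by a cheap practical rule, whether the logarithmic factors can be removed, and what the best dependence on $N$ is under partial participation.

## References

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

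Anonymous. iFedDR: Auto-tuning local computation with inexact Douglas-Rachford splitting in federated learning. Manuscript, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.*, 22, 1976.

R. S. Burachik, C. Sagastizábal, and B. F. Svaiter. Bundle methods for maximal monotone operators. In *Ill-posed Variational Problems and Regularization Techniques*. Springer, 1999.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 25, 2024.

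S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.*, 111, 2008.

S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 20, 1988.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 31, 2006.

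D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.

G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 159, 2016.

G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6, 1965.

F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15, 2021.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35, 2010.

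D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 12, 1965.

J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Q. Tran Dinh, N. H. Pham, D. Phan, and L. Nguyen. FedDR: Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.

L. Yang, H. Lan, D. Hou, L. Liang, and K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742, 2026.

# Appendix

## A Related works

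The center-of-gravity method is due to Levin (1965) and Newman (1965), and Lemma B.1(ii) uses a standard form of the inequality of Grünbaum (1960). Densities of the form $e^{-\Psi/T}$ were used for convex optimization by Kalai & Vempala (2006).

The closest work in technique is Dong et al. (2022). They minimize a sum of convex functions by keeping one outer approximation per summand and querying centroids of a tilted measure. Their method coordinates all summands after each cut, and it does not treat monotone operators.

Bundles of graph points appear in Burachik et al. (1999), and affine inequalities in the space of pairs underlie projective splitting (Eckstein & Svaiter, 2008). The function $\Psi$ has the form used in regularized dual averaging (Xiao, 2010). Our schedule of phases is recursive regularization (Allen-Zhu, 2018; Lan et al., 2023; Chen & Luo, 2024). The lower bounds adapt the chain constructions of Arjevani & Shamir (2015) and Park & Ryu (2022). The new ingredients are Algorithm II and Theorems 5.1 and 5.2.

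## B Preliminaries

We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). If $\Psi$ is $1$-strongly convex, the density proportional to $e^{-\Psi/T}$ has covariance at most $TI$ (Brascamp & Lieb, 1976).

Fix $z^0\in\mathbb R^{2n}$. For $T>0$ and a maximum $f$ of finitely many affine functions, define $\Psi$, $\pi$, $\bar z$ and $V=V(f,T)$ as in Section 4 and (5.1). Primed symbols refer to a second such pair $(f',T')$.

**Lemma B.1.**

*(i) If $T'\ge T$, then $V'-V\ge\mathbb E_{\pi'}[f'-f]+\frac12\|\bar z'-\bar z\|^2$.*

*(ii) If $T'=T$ and $f'=f+\max\{Y,0\}$, where $Y$ is concave and $\mathbb E_\pi Y\ge T$, then $V'-V\ge T/4$.*

*(iii) Suppose that the differences between slopes of $f$ have norm at most $\Delta$ and lie in a subspace of dimension at most $2n'$. Then, for every $\tau>0$,*
$$V\le\min\Psi+\tfrac\tau2+n'T\log(1+\Delta^2/\tau).$$

*Proof.* (i) Let $\mathcal N(w,T)$ be the Gaussian with mean $w$ and covariance $TI$. For a distribution $\nu$ with mean $w$, expanding the relative entropies gives

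$$\mathbb E_\nu f+\tfrac12\|w-z^0\|^2+T\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(w,T)\big)=V+T\,\mathrm{KL}(\nu\,\|\,\pi).\tag{B.1}$$

Let $\nu$ be the law of $\bar z'+\sqrt{T/T'}\,(Z-\bar z')$, where $Z\sim\pi'$. Its mean is $\bar z'$, and $\mathbb E_\nu f\le\mathbb E_{\pi'}f$ by convexity. By affine invariance,

$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(\bar z',T)\big)=\mathrm{KL}\big(\pi'\,\|\,\mathcal N(\bar z',T')\big)\ge0.$$

Comparing (B.1) for $(f,T,\nu)$ with (B.1) for $(f',T',\pi')$ therefore gives

$$V'\ge\mathbb E_{\pi'}[f'-f]+V+T\,\mathrm{KL}(\nu\,\|\,\pi).$$

The Hessian of $v\mapsto\log\mathbb E_\pi e^{\langle v,z-\bar z\rangle}$ is the covariance of a linear tilt of $\pi$, so it is at most $TI$. This function is therefore at most $T\|v\|^2/2$. The variational inequality for relative entropy yields

$$\mathrm{KL}(\nu\,\|\,\pi)\ge\langle v,\bar z'-\bar z\rangle-T\|v\|^2/2.$$

Take $v=(\bar z'-\bar z)/T$.

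(ii) The function $H(y)=\pi(Y\ge y)$ is log-concave by Prékopa's theorem. Since $\pi(H(Y)\le v)\le v$ for $v\in[0,1]$, we have $\mathbb E_\pi\log H(Y)\ge-1$. Jensen's inequality gives $H(\mathbb E_\pi Y)\ge1/e$. Hence

$$e^{-(V'-V)/T}=\mathbb E_\pi e^{-\max\{Y,0\}/T}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$

(iii) Let $\hat z$ minimize $\Psi$, and let $\Pi$ project onto the subspace. The vector $v=z^0-\hat z\in\partial f(\hat z)$ is a convex combination of slopes. If $v'$ is a slope active at $\hat z+w$, then $f(\hat z+w)\le f(\hat z)+\langle v',w\rangle$. Thus

$$\Psi(\hat z+w)-\Psi(\hat z)\le\tfrac12\|w\|^2+\langle v'-v,w\rangle\le\tfrac12\|w\|^2+\tfrac\tau2+\tfrac{\Delta^2}{2\tau}\|\Pi w\|^2.$$

Insert this in (5.1) and evaluate the Gaussian integral. □

**Lemma B.2.** *The map $p(\cdot)$ is $2\kappa$-Lipschitz. For all pairs $z,z'$,*
$$c(z')-\ell_{p(z)}(z')\le3\kappa\|z'-z\|^2.$$

*Proof.* Write $z=(x,u)$ and $z'=z+(a,b)$. The first components of $p(z)$ and $p(z')$ differ by at most

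$$\beta:=\tfrac32\|a\|+\tfrac1{2\kappa}\|b\|\le1.51\,\|z'-z\|.$$

The first claim follows from $1.51\sqrt{1+\kappa^2}\le2\kappa$.

Let $p(z)=(x',Ax')$, $g=Ax-u$ and $g'=Ax'-u$. Then $\|g'-g\|\le\|g\|/2$, so

$$c(z'-p(z))=\big\langle\tfrac g{2\kappa}+a,\ b-g'\big\rangle\le-\tfrac{\|g\|^2}{4\kappa}+\beta\|g\|+\|a\|\|b\|\le\kappa\beta^2+\tfrac12\|z'-z\|^2.$$

The last expression is at most $3\kappa\|z'-z\|^2$. □

## C The client routine and one phase

**Proof of Theorem 5.1.** A *move* is a refinement or an advance. Move $j$ leads from state $j-1$ to state $j$, and subscripts refer to states. Call a state *good* if $\mathrm{err}\le\mathrm{tol}$. State $0$ has $\mathrm{err}\le0$ by Lemma B.2. Every advance and every round ends in a good state. Define

$$P:=V+\tau\log(1+\kappa\theta),\qquad\text{so that }P_0=0.$$

*Step 1: comparing two states.* Let $o\le a\le b$ be states of one round, where $o$ is its first state and $q$ its input. We claim that, if $b$ is good or $\theta_a=\theta_b$, then

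$$P_b-P_a\ge\tfrac12\|\bar z_b-\bar z_a\|^2-\tfrac12(\theta_b-\theta_a)\|\bar z_b-\bar z_o\|^2.\tag{C.1}$$

Since $\varphi_b\ge\varphi_a$, we have $f_b-f_a\ge(\theta_b-\theta_a)(\varphi_b-\ell_q)$. If $\theta_a=\theta_b$, the claim is immediate from Lemma B.1(i) and $\tau_b\ge\tau_a$. If $b$ is good, then

$$\mathbb E_{\pi_b}[\varphi_b-\ell_q]\ge c(\bar z_b-q)-\mathrm{tol}_b\ge-\tfrac12\|\bar z_b-\bar z_o\|^2-\mathrm{tol}_b,$$

where the last step uses (2.2) and $t(q)=t(\bar z_o)$. Moreover, by concavity of the logarithm,

$$(\theta_b-\theta_a)\,\mathrm{tol}_b\le\tau_b\log(1+\kappa\theta_b)-\tau_a\log(1+\kappa\theta_a).$$

Lemma B.1(i) now gives (C.1).

*Step 2: the losses are small.* Within a round, $\theta$ grows by at most $1/4$. So for good $b$, (C.1) with $a=o$ gives

$$P_b-P_o\ge\tfrac38\|\bar z_b-\bar z_o\|^2.\tag{C.2}$$

We deduce that, for all states $o\le a\le b$ of the round,

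$$0\le P_a-P_o\le\tfrac43(P_b-P_o).\tag{C.3}$$

Indeed, every state is reached from the latest good state by refinements alone, and these do not decrease $P$, by (C.1). Together with (C.2), this proves the left inequality and reduces the right one to good $b$. In that case, (C.1) and (C.2) give $P_a-P_b\le\frac18\|\bar z_b-\bar z_o\|^2\le\frac13(P_b-P_o)$.

Applying (C.3) round by round shows that $0\le P_a\le\frac43P_b$ for any two states $a\le b$.

Define the *gain* of a move $j$ in the round starting at $o$ by

$$g_j:=P_j-P_{j-1}+\tfrac12(\theta_j-\theta_{j-1})\|\bar z_j-\bar z_o\|^2.$$

Only advances contribute to the last term, and they end in good states. By (C.2) and (C.3), these terms sum to at most $\frac18\cdot\frac83\cdot\frac43(P_b-P_o)\le P_b-P_o$ over the moves from $o$ to $b$. Using (C.1) and summing over rounds, we obtain for every state $b$

$$g_j\ge\tfrac12\|\bar z_j-\bar z_{j-1}\|^2,\qquad\textstyle\sum_{j\le b}g_j\le2P_b.\tag{C.4}$$

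*Step 3: refinements force gains.* The update of $\tau$ gives

$$K(\tau_b-\tau_0)=\Sigma:=\sum_{\text{refinements }j\le b}\tau_{j-1}.$$

We bound $\Sigma$ in two ways.

Consider a refinement $j$. Let $\ell_{p(\bar z_a)}$ be the piece added most recently before it, with $a=0$ for the initial piece. The test in Step II.1 and Lemma B.2 give

$$\frac{\kappa\tau_{j-1}}{1+\kappa\theta_j}\le c(\bar z_{j-1})-\ell_{p(\bar z_a)}(\bar z_{j-1})\le3\kappa\|\bar z_{j-1}-\bar z_a\|^2.$$

Suppose that this piece was added in the current round, counting the initialization as part of round 1. Then at most two moves lead from $a$ to $j-1$, and (C.4) gives

$$\tau_{j-1}\le12(1+\kappa\theta_j)\textstyle\sum_{a<l<j}g_l.\tag{C.5}$$

These ranges of $l$ are disjoint for different $j$. At most $R$ refinements are not covered by (C.5), and $1+\kappa\theta\le\kappa R/2$. Therefore

$$\Sigma\le12\kappa R\,P_b+R\tau_b.$$

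For the second bound, a refinement with $\theta_j<1/\kappa$ lies in round 1, because $\kappa\ge4$. So (C.5) applies to it, with a factor of at most $24$.

For a refinement with $\theta_j\ge1/\kappa$, let $Y=\theta_j(\ell_{p(\bar z_{j-1})}-\varphi_{j-1})$. This function is concave, and $f_j=f_{j-1}+\max\{Y,0\}$. Lemma B.2 with $z'=z$ gives

$$\mathbb E_{\pi_{j-1}}Y\ge\theta_j\,\mathrm{err}_{j-1}\ge\theta_j\,\mathrm{tol}_{j-1}\ge\tau_{j-1}/2\ge T_{j-1}.$$

By Lemma B.1(ii), adding the piece raises $V$ by at least $T_{j-1}/4$. By Lemma B.1(i), the subsequent increase of $T$ does not lower $V$. Hence $\tau_{j-1}\le8n\,g_j$. Together with (C.4), this gives

$$\Sigma\le(24+8n)\,2P_b\le64n\,P_b.$$

Since $h=\min\{n,\kappa R\}$, the two bounds imply

$$K(\tau_b-\tau_0)\le64h\,(P_b+\tau_b).\tag{C.6}$$

*Step 4: from the soft minimum to the minimum.* Let $a\le b$. Split the path from state $0$ to state $a$ at the ends of rounds and at the latest good state. There are at most $R+1$ segments. By (C.1) and (C.2), the squared displacement of $\bar z$ over each segment is at most $8/3$ times the increase of $P$. Thus

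$$\|\bar z_a-z^0\|^2\le\tfrac83(R+1)P_a\le8RP_b.$$

By Lemma B.2 and $\theta\le R/4$, the slopes of $f_b$ differ by at most $\Delta$, where $\Delta^2=8\kappa^2R^3P_b$. Apply Lemma B.1(iii) with $n'=n$, and use $\log(1+\alpha x)\le\log\alpha+x$ for $\alpha\ge1$ and $x\ge0$. This gives

$$P_b\le\min\Psi_b+\tfrac{\tau_b}2\big(1+\log(8\kappa^2R^3)\big)+\tfrac12P_b+\Lambda\tau_b.$$

As $\Lambda\ge\log4$, it follows that

$$P_b\le2\min\Psi_b+8\Lambda\tau_b.\tag{C.7}$$

*Step 5: conclusion.* Insert (C.7) and $K=640h\Lambda$ into (C.6):

$$10\Lambda(\tau_b-\tau_0)\le2\min\Psi_b+9\Lambda\tau_b.$$

Since $10\Lambda\tau_0=\delta^2$, this is the claimed invariant.

Finally, for any $z\in\operatorname{gph}A$, (4.1) gives

$$\min\Psi\le\Psi(z)\le\tfrac12\|z-z^0\|^2+\int_0^\theta c\big(z-q(\vartheta)\big)\,d\vartheta.\tag{C.8}$$

The right side is bounded during a round. By the invariant, so is $\tau$, and hence the round has finitely many refinements. Every advance is followed by a refinement or by the end of the round, so the round ends. □

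**Proof of Theorem 5.2.** Step I.3 ensures $t(q_i^k)=t(\bar z_i)$, so Theorem 5.1 applies to every client.

Both $\boldsymbol q^k$ and $\boldsymbol z^\circ$ satisfy $s(\cdot)=S(t(\cdot))$, and $S$ is $(1-\mu)$-Lipschitz. For $\boldsymbol w=\boldsymbol z^\circ-\boldsymbol q^k$ we thus have $\|s(\boldsymbol w)\|\le(1-\mu)\|t(\boldsymbol w)\|$. By (2.2),

$$c(\boldsymbol w)\le-\tfrac\mu4\|t(\boldsymbol w)\|^2\le-\tfrac\mu4\|\boldsymbol w\|^2.$$

Let $\tau_i$ be the final tolerance of client $i$. Combine Theorem 5.1 with (C.8) at $z=z_i^\circ$, and average over the clients:

$$0<\tfrac1N\textstyle\sum_i\Lambda_i\tau_i\le E^2+\delta^2-\tfrac\mu8\sum_{k=1}^R\|\boldsymbol q^k-\boldsymbol z^\circ\|^2.$$

The first claim follows by convexity of the squared norm.

The same inequality gives $\Lambda_i\tau_i\le N(E^2+\delta^2)$. If client $i$ refines $\rho$ times, then $\Lambda_i\tau_i=(1+1/K_i)^\rho\,\delta^2/10$. Since $\log(1+1/K_i)\ge1/(K_i+1)$,

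$$\rho\le(K_i+1)\log\big(10N(1+E^2/\delta^2)\big).$$

The initialization and each refinement cost two evaluations. □

## D The full method

**Proof of Theorem 3.1.** The number of communication rounds is at most

$$\textstyle\sum_{j=1}^J\big(2049+2048\,m\,2^{1-j}\big)=O(m).$$

*The regularized problems.* The operator $Q=\mathrm{id}-\mathcal R_B\mathcal R_A$ is monotone and $2$-Lipschitz, and

$$Q(\boldsymbol x+A\boldsymbol x)=2\gamma\,\mathcal G_\gamma(\boldsymbol x).\tag{D.1}$$

Let $x^\star$ attain $D$. Put $\boldsymbol z^\star=((x^\star,A_ix^\star))_i$, $\boldsymbol s^\star=s(\boldsymbol z^\star)$ and $\boldsymbol s^j=s(\boldsymbol z^j)$. Then $Q\boldsymbol s^\star=0$, $\|\boldsymbol z^0-\boldsymbol z^\star\|=D$ and $\|\boldsymbol s^0-\boldsymbol s^\star\|\le\sqrt2D$.

The fixed point $\boldsymbol s_j^\circ$ of phase $j\le J$ is the zero of the $\lambda_j$-strongly monotone operator $Q_j\boldsymbol s=Q\boldsymbol s+\lambda_j(\boldsymbol s-\boldsymbol a^j)$. The schedule gives

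$$Q_{j+1}\boldsymbol s=Q_j\boldsymbol s+\lambda_j(\boldsymbol s-\boldsymbol s^j).\tag{D.2}$$

Let $\boldsymbol z_j^\circ$ be the graph point of $\boldsymbol s_j^\circ$, and put

$$E_j=\|\boldsymbol z^{j-1}-\boldsymbol z_j^\circ\|,\qquad e_j=\|\boldsymbol z^j-\boldsymbol z_j^\circ\|,\qquad b_j=\|\boldsymbol s^j-\boldsymbol s_j^\circ\|\le\sqrt2\,e_j.$$

Theorem 5.2 gives $e_j\le(E_j+\delta_j)/16$. Evaluating (D.2) at $\boldsymbol s_j^\circ$ and using strong monotonicity gives $\|\boldsymbol s_{j+1}^\circ-\boldsymbol s_j^\circ\|\le b_j/2$. Hence $E_{j+1}\le e_j+b_j/2\le2e_j$.

The point $\boldsymbol s_1^\circ$ is the resolvent of $Q/\lambda_1$ at $\boldsymbol s^0$. By firm nonexpansiveness, it lies within $\sqrt2D$ of both $\boldsymbol s^0$ and $\boldsymbol s^\star$. So $E_1\le3D$. With $\hat D=3D+\delta$, induction yields

$$E_j\le4^{1-j}\hat D,\qquad e_j\le\tfrac12\,4^{-j}\hat D,\qquad b_j\le4^{-j}\hat D.$$

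Summing the increments of $\boldsymbol s_j^\circ$ gives $\|\boldsymbol s_J^\circ-\boldsymbol s^0\|\le\hat D$ and $\|\boldsymbol s_J^\circ-\boldsymbol s^j\|\le\frac53\,4^{-j}\hat D$ for $1\le j<J$. Unrolling (D.2), we get

$$\|Q\boldsymbol s_J^\circ\|\le\frac{\hat D}m\Big(1+\frac53\sum_{j\ge1}2^{j-1}4^{-j}\Big)\le\frac{2\hat D}m.\tag{D.3}$$

*The local phases.* All of them have the same target, the graph point $\hat{\boldsymbol z}$ of $\boldsymbol s^J$. It satisfies $\|\boldsymbol z^J-\hat{\boldsymbol z}\|\le e_J+b_J\le\frac32\,4^{-J}\hat D$. Theorem 5.2 with $N=1$ gives, by induction on $l$,

$$\|z_i^{J+l}-\hat z_i\|\le4^{-l}\big(\|z_i^J-\hat z_i\|+4^{-J}\delta\big).\tag{D.4}$$

In the last phase, $(1+\kappa_i)4^{-l}\le5/4$. Since $4^{-J}\le1/m$, the output satisfies

$$\|\boldsymbol x+A\boldsymbol x-\boldsymbol s_J^\circ\|\le\tfrac54\big(\|\boldsymbol z^J-\hat{\boldsymbol z}\|+4^{-J}\delta\big)+b_J\le5\hat D/m.$$

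Together with (D.1) and (D.3), this gives $\gamma\|\mathcal G_\gamma(\boldsymbol x)\|\le6\hat D/m$, which proves (i).

*Evaluations.* Client $i$ takes part in $O(\log(\kappa_im))$ phases. Each has $R=O(m)$, and hence $K_i=O(\min\{n,\kappa_im\}\log(\kappa_im))$. The ratio of the initial distance to $\delta_j$ is at most $\hat D/\delta$ in the first $J$ phases. By (D.4), it is at most $1+\frac32\sqrt N\hat D/\delta$ in the local ones. Summing the counts of Theorem 5.2 proves (ii). □

**Proof of Corollary 3.3.** Let $X$ be the span of $x^0$ and of all server replies and operator values that the client has obtained so far. If all pairs defining $\Psi$ lie in $X\times X$, then $\pi$ is a centered Gaussian in the orthogonal directions, so $\bar z\in X\times X$. All other operations of the client are linear combinations. By induction, all its vectors lie in $X$. This also shows that aFedDR is zero-respecting.

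Under the hypothesis, $X$ is contained in the span of $x^0$, the server replies and $X_i$. So $\dim X\le n_i$, and Step 4 of the proof of Theorem 5.1 may apply Lemma B.1(iii) with $n'=n_i$. The remaining estimates use $n$ only through the parameters $T$ and $h$. □

## E Proof of the lower bounds

For $N=2$ and $G=0$,

$$4\gamma^2\|\mathcal G_\gamma(\boldsymbol x)\|^2=\|x_1-x_2\|^2+\|A_1x_1+A_2x_2\|^2.\tag{E.1}$$

Fix $k\le n$. Let $e_1,\dots,e_k$ be the first $k$ coordinate vectors, and put $e_0=e_{k+1}=0$. Define

$$M_j=\tfrac12e_je_j^\top+\tfrac12e_{j+1}e_{j+1}^\top-e_{j+1}e_j^\top\quad(0\le j\le k),\qquad M=\textstyle\sum_{j=0}^kM_j.$$

Each $M_j$ is monotone and has norm at most $3/2$. On the first $k$ coordinates, $M$ is the identity minus the forward shift. So $\|M\|\le2$, and $Mx^\star=e_1$ for $x^\star=e_1+\dots+e_k$. The first $k$ coordinates of $Mx-e_1$ sum to $\langle e_k,x\rangle-1$. Therefore

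$$\langle e_k,x\rangle=0\quad\Longrightarrow\quad\|Mx-e_1\|\ge1/\sqrt k.\tag{E.2}$$

**Proof of Proposition 6.1.** (i) Take $k=r+2$ and

$$A_1x=\textstyle\sum_{j\text{ even}}M_jx-e_1,\qquad A_2x=\sum_{j\text{ odd}}M_jx.$$

Both linear parts are block diagonal, with blocks on at most two consecutive coordinates. Both operators are thus $\frac32$-Lipschitz. Since $A_1x^\star=-A_2x^\star$, we have $0<D\le2\sqrt k$.

One period of local work raises the largest coordinate in use by at most one. There are $r+1$ such periods, so $\langle e_k,x_1\rangle=0$. By (E.2), the Cauchy-Schwarz inequality and (E.1),

$$\frac D{2k}\le\|Mx_1-e_1\|\le\|A_1x_1+A_2x_2\|+\tfrac32\|x_1-x_2\|\le4\gamma\|\mathcal G_\gamma(\boldsymbol x)\|.$$

(ii) Take $k=w+1$, $A_1x=\frac\kappa2(Mx-e_1)$ and $A_2=0$. Then $D=\sqrt k$. Each evaluation of $A_1$ raises the largest coordinate in use by at most one, so $\langle e_k,x_1\rangle=0$. By (E.1) and (E.2),

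$$\gamma\|\mathcal G_\gamma(\boldsymbol x)\|\ge\frac\kappa{4\sqrt k}=\frac{\kappa D}{4k}.\qquad\square$$
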